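\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Qh}{\widehat Q}
\newcommand{\gh}{\widehat g}
\DeclareMathOperator{\dist}{dist}

\title{A Short Finite-time Analysis of Temporal Difference\\ Learning with Deep Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The main theorem of Ke, Wen and Zhang (2024) gives an $\tilde O(\epsilon^{-1})$ sample complexity for the last iterate of projected temporal difference (TD) learning with an $L$-layer network and Markovian samples. We give a short, self-contained proof. It tracks the squared distance to one fixed convex set and reduces the theorem to a scalar recursion. The set absorbs the projection, the linearization error and the singularity of the feature covariance together. The argument needs no imported theorem on TD learning or on wide networks, and it avoids a faulty projection step in the original proof. It also lowers the error due to the width $m$ from $\tilde O(m^{-1/2})$ to $\tilde O(m^{-2/3})$.
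\end{abstract}

\section{Introduction}

Temporal difference learning \citep{sutton} estimates the value of a policy from a single trajectory, by moving each prediction towards a one-step bootstrapped target. With linear function approximation its theory is mature. \citet{tvr} proved asymptotic convergence, and \citet{bhandari} obtained an $\tilde O(1/T)$ rate for projected TD under Markovian sampling. \citet{mitra} gave a simple proof without projection. \citet{xie} allowed linearly dependent features, using the squared distance to the solution set as a Lyapunov function.

For neural networks, the usual approach compares a wide network with its linearization. It yields an $\tilde O(\epsilon^{-2})$ sample complexity in the work of \citet{cai}, \citet{xu} and \citet{tian}. The obstacle to a faster rate is that the covariance of the network's gradient features is singular. \citet{ke} reached $\tilde O(\epsilon^{-1})$ assuming only a lower bound on its nonzero eigenvalues. They split the parameter into range and kernel components, and compare each iterate with a solution that has the same kernel component.

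This comparison point moves at every step, which creates cross terms in the error recursion. It can also leave the ball onto which the algorithm projects, and then the projection may increase the error (Remark~\ref{rem:gap}). Finally, the proof imports its Markov noise bound and its network estimates from three other papers. We know of no other proof of the theorem, so we ask:
\begin{quote}
\emph{Does the $\tilde O(\epsilon^{-1})$ complexity of neural TD follow from a single elementary Lyapunov argument with a fixed target?}
\end{quote}
It does. Table~\ref{tab} compares the two proofs, and our contributions are as follows.
\begin{itemize}
\item We construct a fixed convex set whose squared distance function is increased neither by the projection nor, to first order, by the mean update of the nonlinear network (Proposition~\ref{prop}). This is the one new idea of the proof.
\item We deduce a last-iterate bound $\tilde O(T^{-1}+m^{-2/3})$ (Theorem~\ref{thm:main}). Theorems~3.6 and~3.7 of \citet{ke} follow, with the same algorithm and step sizes and for every horizon $T$ (Theorem~\ref{thm:ke}).
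\end{itemize}

\begin{table}[t]
\centering\small
\begin{tabular}{lll}
\toprule
 & \citet{ke} & This paper\\
\midrule
Target & a new solution at each step & one fixed convex set\\
Markov noise & adapted from \citet{xu} & Lemma~\ref{lem:markov}\\
Network estimates & from \citet{liu}, \citet{tian} & Lemma~\ref{lem:net}\\
Error bound & $\tilde O(T^{-1}+m^{-1/2})$ & $\tilde O(T^{-1}+m^{-2/3})$\\
\bottomrule
\end{tabular}
\caption{The two analyses. The notation $\tilde O$ hides logarithmic factors.}
\label{tab}
\end{table}

The other ideas are known, and we prove the versions we need. The range--kernel splitting is that of \citet{ke}. The squared distance to a convex set is used by \citet{xie} for unprojected linear TD, although our set differs from their solution set. The treatment of Markov noise and the telescoping sum follow \citet{bhandari}. \citet{liu} observed that the largest backpropagated coordinate controls the curvature of a network. The outside results we invoke are Brouwer's fixed point theorem, Khintchine's inequality and the norm bound for a Gaussian matrix.

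\section{Preliminaries}

Consider a Markov decision process with a general state space, finitely many actions, rewards $|r(s,a)|\le R_{\max}$ and discount factor $\gamma\in(0,1)$. Fix a policy $\pi$. Its action-value function $Q^\pi$ is the fixed point of
\[
\mathcal T^\pi Q(s,a)=r(s,a)+\gamma\,\E[Q(s',a')\mid s,a].
\]
A transition is written $\xi=(s,a,s',a')$. Its features $x=\phi(s,a)$ and $x'=\phi(s',a')$ are unit vectors in $\R^d$.

The network has width $m$ and parameter $\theta=(W_1,\dots,W_L)$, where $W_1\in\R^{m\times d}$ and the other matrices are $m\times m$. We regard $\theta$ as one Euclidean vector. With $x^{(0)}=x$, put
\begin{equation}\label{eq:net}
x^{(l)}=m^{-1/2}\sigma\big(W_lx^{(l-1)}\big),\qquad Q(x;\theta)=c\,b^\top x^{(L)} .
\end{equation}
The entries of the initial point $\theta^0$ are standard Gaussians, those of $b$ are uniform signs, and all are independent. The vector $b$ is not trained.

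We allow any output scale $c\in(0,1]$, because two scales occur in \citet{ke}. Their displayed network has $c=m^{-1/2}$. Their experiments and their discussion of the neural tangent kernel use the standard scale $c=1$.

\begin{assumption}\label{as:act}
The activation $\sigma$ is $L_1$-Lipschitz and its derivative is $L_2$-Lipschitz.
\end{assumption}

Fix any radius $\omega>0$ and let $S_\omega=\{\theta:\|\theta-\theta^0\|\le\omega\}$. Along a trajectory $\xi_t=(s_t,a_t,s_{t+1},a_{t+1})$ of $\pi$, neural TD performs the updates
\begin{equation}\label{eq:alg}
\theta^{t+1}=\Pi_{S_\omega}\big(\theta^t-\eta_t\,g(\theta^t,\xi_t)\big),\qquad
g(\theta,\xi)=\Delta(\theta,\xi)\,\nabla Q(x;\theta),
\end{equation}
where $\Delta(\theta,\xi)=Q(x;\theta)-r(s,a)-\gamma Q(x';\theta)$. The output is $\theta^T$.

Throughout, $C$ denotes a constant depending only on $L$, $\sigma$, $\omega$ and $R_{\max}$, and $X\lesssim Y$ means $X\le CY$. We write $y_+=\max\{y,0\}$ and fix $\delta\in(0,1/2)$.

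\section{Convergence of Neural TD Learning}\label{sec:conv}

\subsection{Setting and Assumptions}

Let $\psi(x)=\nabla Q(x;\theta^0)$ and let $\Qh(x;\theta)=Q(x;\theta^0)+\ip{\psi(x)}{\theta-\theta^0}$ be the linearized network. Define $\widehat\Delta$ and $\gh=\widehat\Delta\,\psi(x)$ as in \eqref{eq:alg}, with $\Qh$ in place of $Q$. Let $\mu$ be the stationary state distribution of $\pi$. A generic transition $\xi$ starts from $s\sim\mu$, and $\|\cdot\|_\mu$ is the corresponding $L^2$ norm on functions of $(s,a)$. The assumptions are those of \citet{ke}.

\begin{assumption}\label{as:eig}
There are $\lambda_0,m^*>0$ such that, for $m\ge m^*$, the smallest nonzero eigenvalue of $\Sigma=\E[\psi(x)\psi(x)^\top]$ is at least $\lambda_0$.
\end{assumption}

\begin{assumption}\label{as:mix}
There are $\kappa>0$ and $\rho\in(0,1)$ such that $d_{TV}(\mathbb P(s_t\in\cdot\mid s_0=s),\mu)\le\kappa\rho^t$ for all $s$ and all $t\ge0$.
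\end{assumption}

\begin{assumption}\label{as:stat}
The trajectory starts from $s_0\sim\mu$.
\end{assumption}

We take $m^*\ge d$. (Lemma~D.1 of \citet{ke} likewise needs $d=O(m)$.) Set
\[
\lambda=(1-\gamma)\lambda_0,\qquad \eta_t=\frac1{2\lambda(t+1)},\qquad \tau^*=\min\{t\ge1:\kappa\rho^t\le\eta_T\}.
\]
The next lemma, proved in Appendix~\ref{app:net}, contains all that we use about the network.

\begin{lemma}\label{lem:net}
With probability at least $1-2\delta-Le^{-m/2}$ over $(\theta^0,b)$, there are functions $M(\xi)$ and $N(\xi)$ with
\[
\E M^2\lesssim\log(1/\delta),\qquad (\E N^2)^{1/2}\le\zeta:=Cm^{-1/2}\log(m/\delta),
\]
such that $g(\cdot,\xi)$ is $M(\xi)$-Lipschitz on $S_\omega$ and, for all $\theta\in S_\omega$ and all $\xi$,
\[
\|\nabla Q(x;\theta)\|\lesssim c,\qquad \|g(\theta,\xi)\|\le M(\xi),\qquad
\|(g-\gh)(\theta,\xi)\|+|(Q-\Qh)(x;\theta)|\le N(\xi).
\]
\end{lemma}

We condition on such an initialization, and we move the origin of the parameter space so that $\theta^0=0$. Note that $\lambda\le\|\Sigma\|\lesssim c^2\le1$. The mean updates $G(\theta)=\E g(\theta,\xi)$ and $F(\theta)=\E\gh(\theta,\xi)$ satisfy $\|G-F\|\le\zeta$ on $S_\omega$.

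Let $P$ be the orthogonal projection onto the range $\mathcal R$ of $\Sigma$, and let $P^\perp=I-P$. Since $\E\|P^\perp\psi(x)\|^2=0$, both $\psi(x)$ and $\psi(x')$ lie in $\mathcal R$ almost surely. Hence $\gh\in\mathcal R$ and $F(\theta)=F(P\theta)\in\mathcal R$. For $u,w\in\mathcal R$, put $q=\ip{\psi}{u-w}$. As $x$ and $x'$ have the same law, Cauchy--Schwarz gives the inequality of \citet{tvr}:
\begin{equation}\label{eq:mono}
\ip{F(u)-F(w)}{u-w}=\E\big[q(x)^2-\gamma q(x)q(x')\big]\ge(1-\gamma)\E q(x)^2\ge\lambda\|u-w\|^2 .
\end{equation}

Let $\Pi_{\mathcal F}$ be the $\|\cdot\|_\mu$-projection onto the compact convex class $\mathcal F=\{\Qh(\cdot;\theta):\theta\in S_\omega\}$. By stationarity, $\Pi_{\mathcal F}\mathcal T^\pi$ is a $\gamma$-contraction. Write its fixed point as $\Qh(\cdot;\theta^*)$ with $\theta^*\in S_\omega$. As in \citet{cai}, the optimality condition of the projection reads
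\begin{equation}\label{eq:vi}
\ip{F(\theta^*)}{\theta-\theta^*}\ge0\qquad\text{for all }\theta\in S_\omega .
\end{equation}

\subsection{A Fixed Lyapunov Function and the Resulting Complexity}

The linearization error can push the iterates along the kernel of $\Sigma$ with force up to $\zeta$, and $F$ does not push back. We therefore aim at the equilibrium that would result from a constant kernel force $2\zeta$. The margin between $2\zeta$ and $\zeta$ gives the positive part in (c) below, which stops the error from accumulating over time.

\begin{proposition}\label{prop}
Let $R=(72\,\omega\zeta^2/\lambda^2)^{1/3}$. There is a nonempty compact convex set $K\subseteq S_\omega$ for which $V(\theta)=(\dist(\theta,K)-R)_+^2$ has the following properties.
\begin{itemize}
\item[(a)] $\nabla V$ is $2$-Lipschitz, $\|\nabla V\|\le4\omega$ on $S_\omega$, and $V\circ\Pi_{S_\omega}\le V$.
\item[(b)] $\|P(\theta-\theta^*)\|\le\sqrt{V(\theta)}+2R$ for all $\theta$.
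\item[(c)] $\ip{\nabla V(\theta)}{G(\theta)}\ge2\lambda\big(V(\theta)-\|P^\perp\theta\|^2\big)_+$ for all $\theta\in S_\omega$.
\end{itemize}
\end{proposition}

\begin{proof}
For $u\in\mathcal R\cap S_\omega$, let $\beta(u)=\sqrt{\omega^2-\|u\|^2}$. This is the radius of the slice of $S_\omega$ above $u$, and
\begin{equation}\label{eq:holder}
|\beta(u)-\beta(w)|^2\le|\beta(u)^2-\beta(w)^2|\le2\omega\|u-w\| .
\end{equation}
Let $\Pi$ be the projection onto the ball of radius $\omega$ in $\mathcal R\times\R$. By Brouwer's theorem, the continuous map $(u,y)\mapsto\Pi(u-F(u),\,y+2\zeta)$ has a fixed point $(w,y_0)$ in this ball. Thus $\ip{F(w)}{u-w}\ge2\zeta(y-y_0)$ for every $(u,y)$ in the ball. Take $y=\beta(u)$, use $y_0\le\beta(w)$, and add \eqref{eq:mono}:
\begin{equation}\label{eq:key}
\ip{F(u)}{u-w}\ge\lambda\|u-w\|^2+2\zeta\big(\beta(u)-\beta(w)\big)\qquad\text{for all }u\in\mathcal R\cap S_\omega .
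\end{equation}
We choose the slice $K=\{\theta\in S_\omega:P\theta=w\}$.

(a) The function $V$ is the squared distance to the closed $R$-neighborhood $K_R$ of $K$, which is convex. So $\nabla V=2(I-\Pi_{K_R})$, which gives the first two claims. The third holds because $\Pi_{S_\omega}$ is nonexpansive and fixes $K$.

(b) At $u=P\theta^*$, the left side of \eqref{eq:key} equals $\ip{F(\theta^*)}{\theta^*-w}$, which is at most $0$ by \eqref{eq:vi}. By \eqref{eq:holder}, $\lambda\|u-w\|^2\le2\zeta\sqrt{2\omega\|u-w\|}$, and so $\|P\theta^*-w\|\le R$. Also $\|P\theta-w\|\le\dist(\theta,K)\le\sqrt{V(\theta)}+R$.

(c) Let $u=P\theta$, let $p$ be the point of $K$ nearest to $\theta$, and let $D=\|\theta-p\|\le2\omega$. Then
\[
D^2=\|u-w\|^2+h^2,\qquad\text{where } h=\big(\|P^\perp\theta\|-\beta(w)\big)_+ .
\]
If $D\le R$, both sides of (c) vanish. Otherwise the left side is $2(1-R/D)\Gamma$, where $\Gamma=\ip{G(\theta)}{\theta-p}$. By $\|G-F\|\le\zeta$ and \eqref{eq:key},
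\begin{equation}\label{eq:G1}
\Gamma\ge\lambda(D^2-h^2)+2\zeta\big(\beta(u)-\beta(w)\big)-\zeta D .
\end{equation}
By \eqref{eq:holder} and $D\le2\omega$, the last two terms sum to at least $-3\zeta\sqrt{2\omega D}=-\frac\lambda2\sqrt{R^3D}$. Since $R<D$,
\begin{equation}\label{eq:G2}
\Gamma\ge\lambda\big(D^2-h^2-RD/2\big).
\end{equation}
Hence $(1-R/D)\Gamma\ge\lambda\big((D-R)^2-h^2\big)\ge\lambda\big(V(\theta)-\|P^\perp\theta\|^2\big)$. It remains to show $\Gamma\ge0$. If $h\le D/2$, this follows from \eqref{eq:G2}. If $h>D/2$, then $\|P^\perp\theta\|\le\beta(u)$ gives $\beta(u)-\beta(w)\ge h>D/2$, and it follows from \eqref{eq:G1}.
\end{proof}

The usual descent argument, applied to $V$, now gives the following bound. The proofs of both theorems below are in Appendix~\ref{app:main}.

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{as:act} and \ref{as:eig}--\ref{as:stat} hold, and let $m\ge m^*$. With probability at least $1-2\delta-Le^{-m/2}$ over the initialization, for every $T\ge1$,
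\begin{equation}\label{eq:main}
\E\big\|\Qh(\cdot;\theta^T)-\Qh(\cdot;\theta^*)\big\|_\mu^2
\lesssim\frac{\tau^*\log(1/\delta)(1+\log T)}{\lambda^2T}
+\Big(\frac\zeta\lambda\Big)^{4/3}+\Big(\frac\zeta\lambda\Big)^2\log^2(2m\tau^*).
\end{equation}
Here $\zeta=Cm^{-1/2}\log(m/\delta)$, and the expectation is over the trajectory.
\end{theorem}

Assumption~\ref{as:eig} does not specify $m^*$, and it remains true when $m^*$ is increased. For the scale $c=1$, we take $m^*$ large enough that every $m\ge m^*$ satisfies
\begin{equation}\label{eq:width}
\lambda\sqrt m\ge\Lambda^4,\qquad\text{where }\Lambda=\log\frac{m\,t_0}{\delta}\text{ and } t_0=\frac{\log(e+\kappa)}{1-\rho}.
\end{equation}
This choice does not involve $T$. For the scale $c=m^{-1/2}$ displayed by \citet{ke}, it is not needed.

\begin{theorem}[Theorems 3.6 and 3.7 of \citealp{ke}]\label{thm:ke}
In the setting of Theorem~\ref{thm:main}, let $c=m^{-1/2}$, or let $c=1$ with $m^*$ as above. Put
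\[
\mathcal E=\frac{1+\log T}{\lambda^2T}+\frac{\sqrt{\log(T/\delta)}}{\lambda\sqrt m}+\frac{\tau^*\big(1+\log(T/\delta)\big)\log T}{\lambda^2T}.
\]
With the same probability, for every $T\ge1$,
\begin{align}
\E\big\|\Qh(\cdot;\theta^T)-\Qh(\cdot;\theta^*)\big\|_\mu^2&\le C\mathcal E,\label{eq:ke1}\\
\E\big\|Q(\cdot;\theta^T)-Q^\pi\big\|_\mu^2&\le\frac{3\|Q^\pi-\Pi_{\mathcal F}Q^\pi\|_\mu^2}{(1-\gamma)^2}+C\mathcal E.\label{eq:ke2}
\end{align}
\end{theorem}

Since $\tau^*=O(\log T)$, it takes $\tilde O(\epsilon^{-1})$ samples to come within $\epsilon$ of the approximation and width errors.

\begin{remark}[The two scales]
The substantive case is $c=1$. For $c=m^{-1/2}$ we have $\|\Sigma\|\lesssim1/m$, so $\lambda_0$ must decay with the width and the bounds are immediate. For $c=1$, the bound \eqref{eq:ke1} is informative only when $\lambda\sqrt m\gtrsim1$, and \eqref{eq:width} asks for this up to logarithms. Below that threshold we claim \eqref{eq:ke1} only with an extra factor $\Lambda^4$ on the middle term of $\mathcal E$. This holds because its left side is $\lesssim1$.
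\end{remark}

\begin{remark}[The projection step]\label{rem:gap}
Appendix~A.2 of \citet{ke} compares $\theta^{t+1}$ with $P\theta^*+P^\perp\theta^{t+1}\in S_{2\omega}$ and uses the nonexpansiveness of $\Pi_{S_{2\omega}}$. The algorithm, however, projects onto $S_\omega$, and the resulting inequality can fail. In the plane, let $\mathcal R$ be the first axis, $\omega=20$ and $\theta^*=(20,0)$. The point $(20,15)$ projects to $(16,12)$, and its distance to the comparison point $(20,12)$ rises from $3$ to $4$. The inclusion $K\subseteq S_\omega$ rules this out for $V$.
\end{remark}

\section{Conclusion}

The fast rate of projected neural TD follows from one drift inequality for the distance to a fixed convex set. Proposition~\ref{prop} uses only that $F$ is continuous, acts through a subspace on which it is strongly monotone, and is uniformly close to the true mean update. We have treated policy evaluation, and have not revisited the Q-learning and minimax extensions of \citet{ke}. We do not know whether the width error $\tilde O(m^{-2/3})$ is sharp over very long horizons.

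\begin{thebibliography}{99}

\bibitem[Bhandari et~al.(2018)]{bhandari}
J.~Bhandari, D.~Russo and R.~Singal. A finite time analysis of temporal difference learning with linear function approximation. \emph{COLT}, 2018. arXiv:1806.02450.

\bibitem[Cai et~al.(2019)]{cai}
Q.~Cai, Z.~Yang, J.~D. Lee and Z.~Wang. Neural temporal-difference learning converges to global optima. \emph{NeurIPS}, 2019.

\bibitem[Davidson and Szarek(2001)]{ds}
K.~R. Davidson and S.~J. Szarek. Local operator theory, random matrices and Banach spaces. In \emph{Handbook of the Geometry of Banach Spaces}, Vol.~I, 317--366, 2001.

\bibitem[Haagerup(1981)]{haagerup}
U.~Haagerup. The best constants in the Khintchine inequality. \emph{Studia Mathematica}, 70:231--283, 1981.

\bibitem[Ke et~al.(2024)]{ke}
Z.~Ke, Z.~Wen and J.~Zhang. An improved finite-time analysis of temporal difference learning with deep neural networks. \emph{ICML}, PMLR 235:23407--23429, 2024. arXiv:2405.04017.

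\bibitem[Liu et~al.(2020)]{liu}
C.~Liu, L.~Zhu and M.~Belkin. On the linearity of large non-linear models: when and why the tangent kernel is constant. \emph{NeurIPS}, 2020. arXiv:2010.01092.

\bibitem[Mitra(2025)]{mitra}
A.~Mitra. A simple finite-time analysis of TD learning with linear function approximation. \emph{IEEE Transactions on Automatic Control}, 1388--1394, 2025. arXiv:2403.02476.

\bibitem[Sutton(1988)]{sutton}
R.~S. Sutton. Learning to predict by the methods of temporal differences. \emph{Machine Learning}, 3:9--44, 1988.

\bibitem[Tian et~al.(2023)]{tian}
H.~Tian, I.~Ch. Paschalidis and A.~Olshevsky. On the performance of temporal difference learning with neural networks. \emph{ICLR}, 2023. arXiv:2312.05397.

\bibitem[Tsitsiklis and Van~Roy(1997)]{tvr}
J.~N. Tsitsiklis and B.~Van~Roy. An analysis of temporal-difference learning with function approximation. \emph{IEEE Transactions on Automatic Control}, 42:674--690, 1997.

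\bibitem[Xie et~al.(2025)]{xie}
Z.~Xie, X.~Liu, R.~Chandra and S.~Zhang. Finite sample analysis of linear temporal difference learning with arbitrary features. \emph{NeurIPS}, 2025. arXiv:2505.21391.

\bibitem[Xu and Gu(2020)]{xu}
P.~Xu and Q.~Gu. A finite-time analysis of Q-learning with neural network function approximation. \emph{ICML}, 2020.

\end{thebibliography}

\appendix

\section{Details of Section~\ref{sec:conv}}\label{app:main}

\subsection{Proof of Theorem~\ref{thm:main}}

Write $\ell=\log(1/\delta)$, and let $f(\theta,\xi)=\ip{\nabla V(\theta)}{G(\theta)-g(\theta,\xi)}$ be the noise in one step.

\begin{lemma}\label{lem:markov}
For $t<T$ we have $\E f(\theta^t,\xi_t)\lesssim\ell\tau^*\eta_t$.
\end{lemma}

\begin{proof}
For fixed $\theta$, $\E f(\theta,\xi)=0$. By Proposition~\ref{prop}(a), both $|f(\cdot,\xi)|$ and its Lipschitz constant on $S_\omega$ are at most $C(M(\xi)+\E M)$, which has $L^2$ norm $\lesssim\sqrt\ell$. Let $\tau=2\tau^*+1$ and $k=(t-\tau)_+$.

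First, $\|\theta^t-\theta^k\|_{L^2}\lesssim\sqrt\ell\,\tau\eta_t$. Indeed, if $t\ge2\tau$, each step $j\in[k,t)$ has length at most $\eta_jM(\xi_j)\le2\eta_tM(\xi_j)$. If $t<2\tau$, the distance is at most $2\omega$, while $\tau\eta_t\ge1/(4\lambda)\gtrsim1$. By Cauchy--Schwarz,
\[
\E|f(\theta^t,\xi_t)-f(\theta^k,\xi_t)|\lesssim\ell\tau^*\eta_t .
\]

If $k=0$, then $\E f(\theta^k,\xi_t)=0$ by stationarity. Otherwise $\theta^k$ is determined by $(s_j,a_j)_{j\le k}$, and $s_t$ comes $2\tau^*$ steps after $s_{k+1}$. The state transition operator $\mathsf P$ satisfies $\mathsf P^{2\tau^*}-\mathbf1\mu=(\mathsf P^{\tau^*}-\mathbf1\mu)^2$, which has norm at most $(2\eta_T)^2$ on bounded functions. So if $J$ is the law of $(\theta^k,\xi_t)$ and $J'$ is the product of its marginals, then $|J-J'|$ has mass at most $4\eta_T^2$. Since $\int f\,dJ'=0$, Cauchy--Schwarz gives
\[
|\E f(\theta^k,\xi_t)|\le\int|f|\,d|J-J'|\le2\eta_T\Big(\int f^2\,d(J+J')\Big)^{1/2}\lesssim\sqrt\ell\,\eta_t .\qedhere
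\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Proposition~\ref{prop}(a),
\[
V(\theta^{t+1})\le V(\theta^t)-\eta_t\ip{\nabla V(\theta^t)}{G(\theta^t)}+\eta_tf(\theta^t,\xi_t)+\eta_t^2M(\xi_t)^2 .
\]
Put $e_t=\E V(\theta^t)$ and $A=C\ell\tau^*/\lambda^2$. Proposition~\ref{prop}(c) and Lemma~\ref{lem:markov} give, for $t<T$,
\begin{equation}\label{eq:rec}
e_{t+1}\le e_t-\frac{\big(e_t-\E\|P^\perp\theta^t\|^2\big)_+}{t+1}+\frac{A}{(t+1)^2}.
\end{equation}
The projection onto $S_\omega$ multiplies by a scalar in $(0,1]$, and $P^\perp\gh=0$. Therefore $\|P^\perp\theta^{t+1}\|\le\|P^\perp\theta^t\|+\eta_tN(\xi_t)$. By Minkowski's inequality, $\E\|P^\perp\theta^t\|^2\le(\zeta H_t/\lambda)^2$, where $H_t=\sum_{j=1}^t1/j$.

Let $n=\min\{T,m\tau^*\}$. For $t<n$, the recursion \eqref{eq:rec} implies
\[
(t+1)e_{t+1}\le te_t+(\zeta H_n/\lambda)^2+A/(t+1),
\]
which telescopes to $e_n\le(\zeta H_n/\lambda)^2+AH_n/n$. For $t\ge n$, we drop the middle term of \eqref{eq:rec} and obtain $e_T\le e_n+A/n$. Thus
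\[
e_T\le(\zeta H_n/\lambda)^2+2AH_n/n .
\]
Either $n=T$, or $A/n=C\ell/(\lambda^2m)\lesssim(\zeta/\lambda)^2$. In both cases $e_T\lesssim AH_T/T+(\zeta/\lambda)^2\log^2(2m\tau^*)$. Finally, by Proposition~\ref{prop}(b),
\[
\E\big\|\Qh(\cdot;\theta^T)-\Qh(\cdot;\theta^*)\big\|_\mu^2\le\|\Sigma\|\,\E\|P(\theta^T-\theta^*)\|^2\lesssim e_T+R^2 ,
\]
and $R^2\lesssim(\zeta/\lambda)^{4/3}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:ke}}

\begin{proof}
Let $X$ be the left side of \eqref{eq:ke1} and let $X'=\E\|(Q-\Qh)(\cdot;\theta^T)\|_\mu^2$. We show that $X+X'\lesssim\mathcal E$.

The gradient bound in Lemma~\ref{lem:net} gives $X+X'\lesssim c^2$. Since $\lambda\lesssim1$, this settles the case $c=m^{-1/2}$ and the case $T=1$.

Now let $c=1$ and $T\ge2$. As $X'\le\zeta^2$, the right side of \eqref{eq:main} also bounds $X+X'$. Its first term is at most a constant times the last term of $\mathcal E$. For the other two terms, the definition of $\tau^*$ gives $\tau^*\lesssim t_0\log(2T)$, and hence $\log^2(2m\tau^*)\lesssim\Lambda^2\sqrt{\log(2T)}$. With $y=1/(\lambda\sqrt m)$, we have $\zeta/\lambda\lesssim y\Lambda$, and $y\Lambda^4\le1$ by \eqref{eq:width}. So these two terms are
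\[
\lesssim y\,(y\Lambda^4)^{1/3}+y\,(y\Lambda^4)\sqrt{\log(2T)}\lesssim y\sqrt{\log(T/\delta)}\le\mathcal E .
\]
This proves the claim, and with it \eqref{eq:ke1}.

The contraction $\Pi_{\mathcal F}\mathcal T^\pi$ fixes $\Qh^*=\Qh(\cdot;\theta^*)$ and sends $Q^\pi$ to $\Pi_{\mathcal F}Q^\pi$. Hence
\[
\|\Qh^*-Q^\pi\|_\mu\le\gamma\|\Qh^*-Q^\pi\|_\mu+\|\Pi_{\mathcal F}Q^\pi-Q^\pi\|_\mu .
\]
The left side of \eqref{eq:ke2} is at most $3(X'+X+\|\Qh^*-Q^\pi\|_\mu^2)$, so \eqref{eq:ke2} follows.
\end{proof}

\section{The Supporting Lemma for Multi-layer Networks}\label{app:net}

We use two standard facts. An $m\times n$ standard Gaussian matrix has operator norm above $\sqrt m+\sqrt n+t$ with probability at most $e^{-t^2/2}$ \citep{ds}. For a fixed vector $v$ and $p\ge2$, Khintchine's inequality gives $\E|\ip bv|^p\le(\sqrt p\,\|v\|)^p$ \citep{haagerup}. We work in the original coordinates of \eqref{eq:net}.

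\begin{proof}[Proof of Lemma~\ref{lem:net}]
Since $m\ge d$, with probability at least $1-Le^{-m/2}$ we have $\|W_l^0\|_{\rm op}\le3\sqrt m$ for every $l$. Fix such a $\theta^0$. Then $\|W_l\|_{\rm op}\lesssim\sqrt m$ throughout $S_\omega$.

\emph{Deterministic bounds.} With $h^{(l)}=W_lx^{(l-1)}$ and $y^{(L)}=b$, backpropagation reads
\[
q^{(l)}=\sigma'(h^{(l)})\odot y^{(l)},\qquad y^{(l-1)}=m^{-1/2}W_l^\top q^{(l)},\qquad
\nabla_{W_l}Q=c\,m^{-1/2}q^{(l)}(x^{(l-1)})^\top .
\]
By induction, $\|x^{(l)}\|\lesssim1$, and $y^{(l)}=B_lb$ for a matrix $B_l$ that does not depend on $b$ and has $\|B_l\|_{\rm op}\lesssim1$. Hence $\|q^{(l)}\|\lesssim\sqrt m$ and $\|\nabla Q\|\lesssim c$.

Let $[\,\cdot\,]$ denote the difference between the values of a quantity at $\theta,\theta'\in S_\omega$. Put $Y(x;\theta')=\max_{1\le l\le L}\|y^{(l)}\|_\infty$, evaluated at $\theta'$, so that $1\le Y\lesssim\sqrt m$. Going forward,
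\[
\sqrt m\,\|[x^{(l)}]\|\lesssim\|[h^{(l)}]\|\lesssim\|[\theta]\|+\sqrt m\,\|[x^{(l-1)}]\| ,
\]
and $[x^{(0)}]=0$, so all these terms are $\lesssim\|[\theta]\|$. Going backward from $[y^{(L)}]=0$,
\[
\|[q^{(l)}]\|\le L_1\|[y^{(l)}]\|+L_2Y\|[h^{(l)}]\|,\qquad \|[y^{(l-1)}]\|\lesssim\|[\theta]\|+\|[q^{(l)}]\| ,
\]
so $\|[q^{(l)}]\|\lesssim Y\|[\theta]\|$. The formula for the gradient now gives
\begin{equation}\label{eq:smooth}
\|\nabla Q(x;\theta)-\nabla Q(x;\theta')\|\lesssim m^{-1/2}\,Y(x;\theta')\,\|\theta-\theta'\| .
\end{equation}
In particular, $\nabla Q$ is $C$-Lipschitz on $S_\omega$. Write $Y(x)=Y(x;\theta^0)$. Taking $\theta'=\theta^0$ in \eqref{eq:smooth} and integrating along a segment shows that $\|\nabla Q-\psi\|$ and $|Q-\Qh|$ are both $\lesssim m^{-1/2}Y(x)$.

Let $Z(x)=1+|Q(x;\theta^0)|$. On $S_\omega$, the TD error $\Delta$ is $C$-Lipschitz and $|\Delta|\lesssim Z(x)+Z(x')$. Since $g=\Delta\,\nabla Q$ and $g-\gh=\Delta\,(\nabla Q-\psi)+(\Delta-\widehat\Delta)\psi$, the pointwise claims of the lemma hold with
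\[
M=C\big(Z(x)+Z(x')\big),\qquad N=Cm^{-1/2}M\,\big(Y(x)+Y(x')\big).
\]

\emph{Moments.} Let $U(x)=\max_{i\le n}|\ip b{v_i(x)}|$, where the vectors $v_i(x)$ do not depend on $b$ and have norm $\lesssim1$. By Khintchine's inequality, $\E_b\E_xU^p\le n(C\sqrt p)^p$. Take $p=4+\log(n/\delta)$. By Markov's inequality, with probability at least $1-\delta$ over $b$,
\[
(\E_xU^4)^{1/4}\le(\E_xU^p)^{1/p}\le C\sqrt p\,(n/\delta)^{1/p}\lesssim\sqrt{\log(n/\delta)} .
\]
This applies to $Z-1$ with $n=1$ and $v_1=c\,x^{(L)}$. It applies to $Y$ with $n=Lm$, where the $v_i$ are the rows of the matrices $B_l$. Since $x$ and $x'$ have the same law, the bounds on $\E M^2$ and $\E N^2$ follow by Cauchy--Schwarz.
\end{proof}

\end{document}
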